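# Sum Capacity of the Two-User Multi-Antenna Gaussian Broadcast Channel Is as Hard to Approximate as a Bounded Semidefinite Program

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sum capacity of a multiple-antenna Gaussian broadcast channel (BC) under a sum power constraint is the value of a convex program whose solution has a water-filling structure. We ask whether this structure makes the problem easier than semidefinite programming, and show that in the worst case it does not, even with two users. We convert any feasible semidefinite program with a bounded variable into a two-user channel whose near-optimal uplink covariances give an approximate solution of the program through an affine map. The number of antennas is linear in the size of the program, and the loss in accuracy is polynomial. With three users, one channel encodes the approximate value of the program at every power of at least one unit per antenna. It follows that computing the two-user sum capacity to a prescribed number of digits is P-complete. We also prove, without complexity assumptions, that for large arrays no finite sequence of arithmetic operations, radicals, and spectral decompositions of matrices of subexponential size gives the optimal covariances on all two-user channels, even if the water level is supplied.**

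***Index Terms*—Broadcast channel, computational complexity, multiple-access channel (MAC), multiple-input multiple-output (MIMO) systems, semidefinite programming, water-filling.**

## I. Introduction

The capacity of a point-to-point multiple-input multiple-output (MIMO) channel is found with one singular value decomposition (SVD) and one water-filling step [21]. Much effort has gone into finding a comparably simple procedure for the MIMO broadcast channel (BC). Dirty-paper coding achieves its sum capacity [5], [22]–[24], and duality with the multiple-access channel (MAC) expresses that capacity as

$$\mathcal C=\max_{Q_i\succeq0,\ \sum_i \mathrm{Tr}(Q_i)\le P}\ \log\Big|I+\sum_{i=1}^K H_i^\dagger Q_iH_i\Big|.\tag{1}$$

Building on Yu, Rhee, Boyd, and Cioffi [25], Jindal, Rhee, Vishwanath, Jafar, and Goldsmith [12] observed that each optimal $Q_i$ water-fills against the other users, with a common water level. They turned this structure into iterative algorithms that are much simpler than general convex solvers. Two users are a favorable case in [12], since the basic iteration then needs no modification. Later work has given further iterations for this and related problems [11], [14], and a simpler map from uplink to downlink covariances [20].

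There are reasons to hope for a direct solution when $K=2$. A formula is known for two single-antenna receivers [5]. If the power constraint is replaced by a matrix bound on the input covariance, the two-user problem reduces to a wiretap problem that one generalized eigenvalue decomposition solves [4]. The same decomposition gives the high-power limit of (1) for two invertible channels.

In this correspondence we show that (1) with $K=2$ is nevertheless as hard to approximate as an arbitrary feasible semidefinite program (SDP) with a bounded variable. Conversely, (1) can be written as an SDP [3], so the result locates the problem exactly. Two consequences follow. Computing the sum capacity to a prescribed number of digits is P-complete, and for large arrays no finite formula built from radicals, SVDs of subexponential size, and water-filling steps solves all two-user channels. These are worst-case statements. In the hard instances each channel matrix is well conditioned and the signal-to-noise ratio (SNR) is moderate, but the two matrices are nearly equal.

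The hardness results known to us for multiuser transmission concern nonconvex problems such as linear transceiver design [17], and do not apply to (1). The closest analog is Itai's theorem that two-commodity flow is as hard as linear programming [10]. We borrow the description of the faces of the set of correlation matrices from Laurent and Poljak [13], and the encoding of circuits by linear programs from [6]. Galois theory was used to exclude formulas for optimization problems by Bajaj [1], and the algebraic degree of generic SDPs was determined in [15]. The new step is to realize a general SDP with only two covariance matrices and one trace constraint.

Section II gives the model, and Section III puts the two optimization problems in the forms we need. Sections IV and V contain the constructions for two and three users. Section VI treats complexity, Section VII treats closed-form expressions, and Section VIII concludes.

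## II. System Model

The transmitter has $M$ antennas, and each of the $K$ receivers has $N$ antennas. The downlink and its dual uplink are

$$y_i=H_ix+n_i\quad(i=1,\dots,K),\qquad y_{\rm MAC}=\sum_{i=1}^K H_i^\dagger x_i+n_0.\tag{2}$$

The matrices $H_i\in\mathbb C^{N\times M}$ are fixed and known to all terminals. The noises are circularly symmetric Gaussian with identity covariance, and the total transmit power is at most $P$. Rates are in nats.

*Notation:* We write $\jmath=\sqrt{-1}$, and use $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the determinant, spectral norm, and Frobenius norm of a matrix. A complex matrix is called rational if its real and imaginary parts are. By Taylor's theorem, every Hermitian $\Delta\succ-I$ satisfies

$$\log|I+\Delta|\le \mathrm{Tr}(\Delta)-\frac{\|\Delta\|_F^2}{2(1+\|\Delta\|)^2}.\tag{3}$$

## III. Sum Rate Capacity and Semidefinite Programs

Let $f(Q)$ denote the objective in (1), where $Q=(Q_1,\dots,Q_K)$. For two users, downlink covariances $\Sigma_1,\Sigma_2$ achieve the sum rate

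$$\log|I+H_1\Sigma_1H_1^\dagger|+\log\frac{|I+H_2(\Sigma_1+\Sigma_2)H_2^\dagger|}{|I+H_2\Sigma_1H_2^\dagger|},\tag{4}$$

whose maximum under the power constraint is $\mathcal C$ [22]. We also use the Lagrangian

$$g(Q)=f(Q)-\sum_i\mathrm{Tr}(Q_i)+P.\tag{5}$$

Under the power constraint, $f\le g$. If $Q$ maximizes $g$ over all positive semidefinite tuples, then each $Q_i$ is a water-fill with level 1, and so $Q_i\preceq I$. By strict concavity of $\log|\cdot|$, all maximizers have the same value of $f$, and therefore the same total power $P'$. They are exactly the solutions of (1) for the budget $P'$, which we call the *power at water level 1*.

The SDPs we consider have the form

$$v=\max\{\mathrm{Tr}(A_0X):\ \mathrm{Tr}(A_kX)=b_k\ (k=1,\dots,m),\ \ 0\preceq X\preceq I\}.\tag{6}$$

Here $X$ and the nonzero matrices $A_0,\dots,A_m$ are real symmetric with a common block-diagonal structure, which may consist of one block. The data are rational, and the absolute values of the entries of each $A_k$ sum to at most 1. Any standard-form SDP with a given bound on its variable takes this form after scaling. We always assume that (6) is feasible, so that $|v|\le1$. Strict feasibility is not needed.

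The *size* $\ell$ of (6) is the number of entries in the diagonal blocks of $X$ plus the number of nonzero entries in all the $A_k$. We call $X$ *$\epsilon$-feasible* if $-\epsilon I\preceq X\preceq(1+\epsilon)I$ and every equation holds to within $\epsilon$. Let $v_\epsilon$ be the maximum of the objective over such $X$. By compactness, $v_\epsilon\downarrow v$ as $\epsilon\downarrow0$.

Our constructions depend on a small parameter $\gamma>0$, and we put $\delta=\gamma^2$. The letter $c$ without a subscript denotes a positive absolute constant that may change between uses. Throughout, $O(x)$ denotes a scalar or matrix of norm at most $\ell^cx$, and we assume $\gamma\le\ell^{-c}$ with $c$ large enough.

We first replace (6) by a problem whose only constraint is positive semidefiniteness. For Hermitian $n\times n$ matrices $S$, let

$$\psi(S)=\mathrm{Tr}(CS)-\sum_{k=1}^nS_{kk}^2.\tag{7}$$

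*Lemma 1:* From (6) one can construct an integer $n\le c\ell$, a real symmetric matrix $C=O(1)$, real numbers $\kappa,c_1,\dots,c_n=O(1)$, and an affine map $\mathcal X$ with coefficients $O(1)$, such that the following hold.

a) Some $S^\circ\succeq0$ with diagonal $(c_1,\dots,c_n)$ has $\psi(S^\circ)=\kappa+\gamma v$.

b) Every $S\succeq0$ satisfies $\psi(S)\le\kappa+\gamma\,\mathrm{Tr}(A_0\mathcal X(S))$ and $\psi(S)\le\kappa+2\gamma$.

c) If $S\succeq0$ and $\psi(S)\ge\kappa-2\gamma$, then $\mathcal X(S)$ is $O(\sqrt\gamma)$-feasible.

The quantities $C$ and $\kappa$ are affine in $\gamma$ with rational coefficients. The others are rational and independent of $\gamma$.

The proof is in Appendix I. We write $D_0=\mathrm{diag}(c_1,\dots,c_n)$, and note that $S^\circ=O(1)$.

## IV. Two-User Construction

If two users have the same channel, then $Q_1+Q_2$ must equal the single-user water-fill $W$, and every way of splitting $W$ is optimal. The splittings are indexed by the Hermitian matrices $R$ with $\|R\|\le1$. We will perturb the second channel so that the tie is broken by (7).

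The first task is to express (7) in terms of such a matrix. Let $D=\mathrm{diag}(1,2,\dots,n)$. For a Hermitian $2n\times2n$ matrix $R$ with $n\times n$ blocks $R_{ab}$, define

$$\begin{aligned}
S(R)&=\delta^{-1}\big(I-\tfrac12(R_{21}+R_{12})\big),\\
\rho(R)&=R_{21}-I+\jmath DR_{11},\\
\chi(R)&=\delta^2\,\mathrm{Tr}(CS(R))-\|\rho(R)\|_F^2.
\end{aligned}\tag{8}$$

The term $\jmath DR_{11}$ allows the off-diagonal part of $\rho$ to be canceled, but it cannot affect the real part of the diagonal. One Frobenius norm therefore acts as the $n$ separate penalties in (7).

*Lemma 2:* If $\|R\|\le1$, then $S(R)\succeq0$ and $\chi(R)\le\delta^2\psi(S(R))$. Moreover, some $R$ with $\|R\|\le1$ has $\chi(R)=\delta^2(\kappa+\gamma v)+O(\delta^3)$.

*Proof:* Since $\|R_{21}\|\le1$, we have $S(R)\succeq0$. The real part of $\rho(R)_{kk}$ is $-\delta S(R)_{kk}$, which gives the inequality.

For the second claim, define a Hermitian $Y=O(1)$ by $Y_{kk}=0$ and $Y_{kl}=2S^\circ_{kl}/(\jmath(k-l))$ for $k\neq l$. The matrix $T=-D_0-\jmath DY$ then satisfies $T+T^\dagger=-2S^\circ$. Put

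$$R'=\begin{bmatrix}0&I\\I&0\end{bmatrix}+\delta\Theta,\qquad \Theta=\begin{bmatrix}Y&T^\dagger\\T&-Y\end{bmatrix}.$$

We have $S(R')=S^\circ$ and $\rho(R')=-\delta D_0$, so $\chi(R')=\delta^2\psi(S^\circ)$. Also,

$$R'^2=I-2\delta\,\mathrm{diag}(S^\circ,S^\circ)+\delta^2\Theta^2\preceq(1+\delta^2\|\Theta\|^2)I.$$

Thus $R=R'/(1+\delta^2\|\Theta\|^2)$ has norm at most 1. This rescaling changes $\rho$ by $O(\delta^2)$ and $S$ by $O(\delta)$, so it changes $\chi$ by $O(\delta^3)$. □

We now describe the channel. With $n\times n$ blocks, let

$$B=\mathrm{diag}\Big(\tfrac54I,\ \tfrac{1+\delta^4}{1-\delta^4}I\Big),\qquad W=I-B^{-2},\qquad W^{1/2}=\mathrm{diag}\Big(\tfrac35I,\ \tfrac{2\delta^2}{1+\delta^4}I\Big).\tag{9}$$

The matrix $W$ is the water-fill of the channel $B$ at level 1, and half of its modes receive very little power. With $\Gamma=I-\jmath D-\delta C/2$, define

$$J=\tfrac{10}3\,[\,\jmath D\ \ \ I\,]\,W^{-1/2},\qquad L=2W^{-1/2}\begin{bmatrix}2D^2&\Gamma\\ \Gamma^\dagger&0\end{bmatrix}W^{-1/2},\qquad \Lambda=\tfrac12(L-J^\dagger J).\tag{10}$$

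Note that $J=O(\delta^{-2})$ and $L,\Lambda=O(\delta^{-4})$. The channel has $M=3n$ and $N=2n$, and is given by

$$H_1=[\,B\ \ \ 0\,],\qquad H_2=[\,(I+\delta^{20}\Lambda)B\ \ \ \ \delta^{10}J^\dagger\,],\qquad P=\mathrm{Tr}(W).\tag{11}$$

To read off the answer, we use the map $R(Q_2)=2W^{-1/2}Q_2W^{-1/2}-I$ and the constants

$$\sigma=\|I+\jmath D\|_F^2-\delta\,\mathrm{Tr}(C),\qquad \alpha=\log\big(|B|^2(1+\delta^{20}\sigma+\delta^{22}\kappa)\big),\qquad\beta=\delta^{22}\gamma.\tag{12}$$

The quantities $H_1,H_2,P,e^\alpha$, and $\beta$ are rational functions of $\gamma$ with rational coefficients.

*Theorem 1:* There is an absolute constant $c$ with the following property. Let (6) be feasible and of size $\ell$, let $0<\epsilon\le1/4$, and let $0<\gamma\le(\epsilon/\ell)^c$. Then the two-user channel (11) satisfies the following.

1) $M\le c\ell$, all singular values of $H_1$ and $H_2$ lie in $[1/2,2]$, and $M/10\le P\le M/4$.

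2) The sum capacity obeys
$$v-\epsilon\ \le\ \frac{\mathcal C-\alpha}{\beta}\ \le\ v_\epsilon+\epsilon.$$

3) If $Q$ is feasible for (1) and $f(Q)\ge\mathcal C-\epsilon\beta$, then $X=\mathcal X(S(R(Q_2)))$ is $\epsilon$-feasible for (6) and $\mathrm{Tr}(A_0X)\ge v-3\epsilon$.

*Proof:* Part 1) follows from (9) and $H_2-H_1=O(\delta^8)$. For the other parts, we begin by relating $\chi$ to the function

$$\phi(Q_2)=\mathrm{Tr}(LQ_2)-\|JQ_2\|_F^2.$$

Suppose that $0\preceq Q_2\preceq W$, or equivalently that $R=R(Q_2)$ has norm at most 1. Then $JQ_2=\frac53[\,\jmath D\ \ I\,](I+R)W^{1/2}$. Its second block column is $O(\delta^2)$, and its first block column is

$$A=\jmath D(I+R_{11})+R_{21}=\rho(R)+I+\jmath D.$$

From (10),

$$\mathrm{Tr}(LQ_2)=2\,\mathrm{Re}\,\mathrm{Tr}\big((I+\jmath D)^\dagger A\big)-\delta\,\mathrm{Re}\,\mathrm{Tr}(CR_{21}).$$

Completing the square gives

$$\phi(Q_2)=\sigma+\chi(R(Q_2))+O(\delta^4)\qquad\text{for }0\preceq Q_2\preceq W.\tag{13}$$

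Next we expand the sum rate. Take any $Q_1,Q_2\succeq0$ of total trace at most $4n$. This covers all feasible points of (1) and all maximizers of $g$. Put

$$\Delta=Q_1+Q_2-W,\qquad \Omega=(I+\Delta)^{-1}.$$

Since $I+\Delta\succeq B^{-2}$, we have $\|\Omega\|\le2$ and $\Omega=I+O(\|\Delta\|)$. The leading $2n\times2n$ block of $I+\sum_iH_i^\dagger Q_iH_i$ is

$$B\big(I+\Delta+\delta^{20}(\Lambda Q_2+Q_2\Lambda)\big)B+O(\delta^{32}),$$

and the Schur complement of this block is

$$I+\delta^{20}J(Q_2-Q_2\Omega Q_2)J^\dagger+O(\delta^{32}).$$

In both expressions the term containing $\delta^{20}$ is $O(\delta^{16})$. We expand the two log-determinants to first order, replace $\Omega$ by $I$, and use $2\Lambda+J^\dagger J=L$. The result is

$$g(Q)=2\log|B|+\log|I+\Delta|-\mathrm{Tr}(\Delta)+\delta^{20}\phi(Q_2)+O(\delta^{16}\|\Delta\|+\delta^{32}).\tag{14}$$

We will also use $\alpha=2\log|B|+\delta^{20}\sigma+\delta^{22}\kappa+O(\delta^{40})$.

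For a lower bound on $\mathcal C$, take the matrix $R$ from the second part of Lemma 2. Set $Q_2=\frac12W^{1/2}(I+R)W^{1/2}$ and $Q_1=W-Q_2$. This pair has total power $P$ and $\Delta=0$, so (13) and (14) give

$$\mathcal C\ge\alpha+\beta v-O(\delta^{23})\ge\alpha+\beta(v-\epsilon).\tag{15}$$

For an upper bound, return to a general pair of total trace at most $4n$. Since $W\succeq\delta^4I$ and $Q_2\preceq W+\Delta$, the matrix

$$\hat Q=Q_2/(1+\delta^{-4}\|\Delta\|)$$

satisfies $0\preceq\hat Q\preceq W$. On the set under consideration, $\phi$ has Lipschitz constant $O(\delta^{-4})$. Hence $\phi(Q_2)=\phi(\hat Q)+O(\delta^{-8}\|\Delta\|)$. Let $\hat S=S(R(\hat Q))$, which is positive semidefinite. Combining (3), (13), (14), and Lemma 2, we obtain

$$\begin{aligned}
g(Q)&\le\alpha+\delta^{22}(\psi(\hat S)-\kappa)-2\ell^{-c}\|\Delta\|^2+O(\delta^{12}\|\Delta\|+\delta^{24})\\
&\le\alpha+\delta^{22}(\psi(\hat S)-\kappa)-\ell^{-c}\|\Delta\|^2+O(\delta^{24}),
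\end{aligned}\tag{16}$$

where the last step uses the inequality of arithmetic and geometric means.

Now suppose that $g(Q)\ge\alpha-\frac32\beta$. By (16) and Lemma 1b), $\Delta=O(\delta^{11})$. By (16) again,

$$\psi(\hat S)-\kappa\ \ge\ \gamma\,\frac{g(Q)-\alpha}{\beta}-O(\delta^2)\ \ge\ -2\gamma.$$

Lemma 1 shows that $\mathcal X(\hat S)$ is $O(\sqrt\gamma)$-feasible, with objective at least $(g(Q)-\alpha)/\beta-O(\gamma^3)$. Furthermore,

$$R(Q_2)-R(\hat Q)=\delta^{-4}\|\Delta\|\,\big(I+R(\hat Q)\big)=O(\delta^7),$$

so $X=\mathcal X(S(R(Q_2)))$ differs from $\mathcal X(\hat S)$ by $O(\delta^6)$. We have shown that $g(Q)\ge\alpha-\frac32\beta$ implies

$$\Delta=O(\delta^{11}),\qquad X\text{ is }\epsilon\text{-feasible},\qquad \mathrm{Tr}(A_0X)\ge\frac{g(Q)-\alpha}{\beta}-\epsilon.\tag{17}$$

A pair as in part 3) has $g(Q)\ge f(Q)\ge\alpha+\beta(v-2\epsilon)\ge\alpha-\frac32\beta$ by (15), so (17) proves part 3). Applying (17) to an optimal pair gives the upper bound in part 2), and (15) is the lower bound. □

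## V. Three-User Construction

The preceding construction relies on modes that are barely active, and for two users the difficulty can disappear as the power grows. If $H_1$ and $H_2$ are square and invertible, then $\mathcal C-M\log(P/M)$ tends to the maximum of $\log|X_1+X_2|$ over $X_i\succeq0$ with $\sum_i\mathrm{Tr}((H_i^\dagger H_i)^{-1}X_i)\le M$. By simultaneous diagonalization and Hadamard's inequality, this maximum is

$$\log|H_2^\dagger H_2|+\sum_k\log\max(1,\lambda_k),$$

where the $\lambda_k$ are the generalized eigenvalues of $(H_1^\dagger H_1,H_2^\dagger H_2)$. We now show that high power does not help with three users.

We again perturb identical users. Call $\Pi=(\Pi_1,\Pi_2,\Pi_3)$ a *splitting* if $\Pi_i\succeq0$ and $\sum_i\Pi_i=I_{3n}$. Let $U$ be the $n\times n$ diagonal unitary matrix with $U_{kk}=(k+\jmath)/(k-\jmath)$. Let $V_i$, $F_i$, and $E_i$ be the $i$th block columns of

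$$V_0=\begin{bmatrix}I&0&I\\I&I&0\\0&I&U\end{bmatrix},\qquad\begin{bmatrix}I&0&I\\-I&I&0\\0&-I&-U\end{bmatrix},\qquad\begin{bmatrix}0&I&0\\0&0&I\\I&0&0\end{bmatrix},$$

respectively. The matrix $V_0$ decomposes into $3\times3$ matrices with determinants $1+U_{kk}$, each of modulus at least $\sqrt2$. Hence $V_0^{-1}=O(1)$. Define

$$V=V_0+\tfrac\delta2\,\mathrm{diag}(D_0,0,0)(V_0^\dagger)^{-1},\qquad \Lambda_i=V^\dagger\big(\delta^{-1}F_iCF_i^\dagger-\delta^{-3}E_iE_i^\dagger\big)V.\tag{18}$$

Let $\omega(\Pi)=\sum_i\mathrm{Tr}(\Lambda_i\Pi_i)$, let $\omega^*$ be its maximum over splittings, and put $\kappa'=\kappa+\sum_kc_k^2$.

*Lemma 3:* For some $\eta=O(\sqrt\gamma)$,

$$\kappa'+\gamma v-O(\delta)\le\omega^*\le\kappa'+\gamma v_\eta+O(\delta).\tag{19}$$

The proof is in Appendix II. The channel has $M=N=3n$, and the channel matrices and constants are

$$H_i=I+\delta^7\Lambda_i\quad(i=1,2,3),\qquad\alpha'=2\delta^7\kappa',\qquad\beta'=2\delta^7\gamma.\tag{20}$$

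*Theorem 2:* Under the assumptions of Theorem 1, with $c$ large enough, the channel (20) has $\|H_i-I\|\le1/2$. For every $P\ge M$, its sum capacity obeys

$$v-\epsilon\ \le\ \frac{(1+M/P)\big(\mathcal C-M\log(1+P/M)\big)-\alpha'}{\beta'}\ \le\ v_\epsilon+\epsilon.$$

*Proof:* Since $\Lambda_i=O(\delta^{-3})$, we have $H_i=I+O(\delta^4)$. Write $Q_i=(P/M)\Pi_i$, $\Delta=\sum_i\Pi_i-I$, and $\tau=P/(M+P)\in[1/2,1)$. An optimal triple uses full power, so we may assume $\mathrm{Tr}(\Delta)=0$. With $\Xi=\sum_iH_i\Pi_iH_i-I$, we have

$$f(Q)=M\log(1+P/M)+\log|I+\tau\Xi|,$$

where

$$\Xi=\Delta+O(\delta^4),\qquad\mathrm{Tr}(\Xi)=2\delta^7\omega(\Pi)+O(\delta^8).$$

An optimal splitting therefore gives $\log|I+\tau\Xi|=2\tau\delta^7\omega^*+O(\delta^8)$.

A general triple becomes a splitting if we divide it by $1+\|\Delta\|$ and add the positive semidefinite remainder to $\Pi_1$. Hence $\omega(\Pi)\le\omega^*+O(\delta^{-3}\|\Delta\|)$. By (3),

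$$\log|I+\tau\Xi|\le2\tau\delta^7\omega^*+O(\delta^4\|\Xi\|+\delta^8)-\ell^{-c}\|\Xi\|^2\le2\tau\delta^7\omega^*+O(\delta^8).$$

Thus $\tau^{-1}(\mathcal C-M\log(1+P/M))=2\delta^7\omega^*+O(\delta^8)$, uniformly in $P\ge M$. The claim follows from Lemma 3. □

Lemma 3 has a second interpretation. After a common shift and scaling of the $\Lambda_i$, the number $\omega^*$ becomes the optimal success probability in discriminating three quantum states. That problem is therefore also as hard to approximate as (6), whereas one eigenvalue decomposition handles two states [9].

## VI. Complexity Analysis

To discuss accuracy in a finite model, consider the following *threshold problem*. The input consists of rational $H_1,\dots,H_K$, a rational $P$, and rationals $0<r_0<r_1$, all written in binary. It is promised that either $\mathcal C\le\log r_0$ or $\mathcal C\ge\log r_1$, and the task is to decide which.

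Recall that NC is the class of problems solvable in polylogarithmic time on polynomially many processors, and that no P-complete problem lies in NC unless $\mathrm P=\mathrm{NC}$ [7]. For $K=1$ the threshold problem is in NC, because the eigenvalues of a Hermitian matrix can be approximated in NC [2] and water-filling then needs only sorting and summation. A second user changes this.

*Theorem 3:* For every fixed $K\ge2$, the threshold problem is P-complete under NC reductions. The same is true for the two-user MAC with individual power constraints.

*Proof:* The ellipsoid method solves these problems in polynomial time [8]. For hardness it suffices to take $K=2$, since further users can be given zero channels.

We start from the P-complete problem of evaluating a Boolean circuit with $t$ nodes, each an input, a NOT gate, or an AND gate [7]. As in [6], assign a variable in $[0,1]$ to every node and fix the inputs. Impose $x=1-x'$ at a NOT gate, and

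$$x\le x',\qquad x\le x'',\qquad x\ge x'+x''-1$$

at an AND gate. The objective is the output variable. Adding slack variables in $[0,1]$ and dividing the equations by 4 gives an instance of (6), and $v\in\{0,1\}$ is the output of the circuit.

An $\epsilon$-feasible point violates each gate relation by at most $5\epsilon$. By induction, each node variable is within $5\epsilon(2^t-1)$ of its Boolean value. For $\epsilon=2^{-t-5}$, Theorem 1 therefore gives $|(\mathcal C-\alpha)/\beta-v|\le1/4$. The rational thresholds

$$r_0=e^\alpha(1+\beta/3),\qquad r_1=e^\alpha(1+2\beta/3)$$

separate the two cases. We may take $\gamma$ to be a power of two with polynomially many digits. Apart from listing the equations of Appendix I, the construction uses a fixed number of sums and products of matrices, and inverses and determinants of diagonal matrices. It can thus be carried out in NC.

For individual constraints, give the two users the channels $\mathrm{diag}(H_1,H_2)$ and $\mathrm{diag}(H_2,H_1)$, with power $P$ each. Fischer's determinant inequality and the concavity of $\mathcal C$ in $P$ bound the sum rate by $2\mathcal C$. If $(Q_1,Q_2)$ solves (1), the covariances $\mathrm{diag}(Q_1,Q_2)$ and $\mathrm{diag}(Q_2,Q_1)$ attain this bound. It remains to square the thresholds. □

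Theorem 3 uses exponentially fine accuracy, but Theorem 1 also applies at coarse accuracy. By the same determinant inequality, $r$ parallel copies of (11) with power $rP$ have sum capacity $r\mathcal C$. Take $\gamma=(\epsilon/\ell)^c$ and $r=\lceil1/(\epsilon\beta)\rceil$. The number of antennas is then polynomial in $\ell/\epsilon$, and knowing the sum capacity to within *one nat* gives a number in $[v-2\epsilon,\,v_\epsilon+2\epsilon]$.

Theorem 1 also bears on the linear convergence seen in the experiments of [12]. Suppose that an iteration of cubic cost reached accuracy $\epsilon'$ in a number of steps polylogarithmic in $M/\epsilon'$, uniformly over the channels described in part 1). It would then solve every feasible instance of (6) to accuracy $\epsilon$ in $\ell^3\,\mathrm{polylog}(\ell/\epsilon)$ arithmetic operations. We do not exclude such an iteration, but it would be a general-purpose SDP solver.

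## VII. Closed-Form Expressions

We now turn to a consequence that needs no complexity assumption. Call a complex number *$d$-solvable* if it lies in a field obtained from $\mathbb Q$ in finitely many steps, each of which adjoins a radical of any order or a root of a polynomial of degree less than $d$. These numbers form a field that is closed under complex conjugation.

For a matrix of size less than $d$ with entries in this field, eigenvalue and singular value decompositions can be carried out within the field. So can generalized eigenvalue decompositions, matrix square roots, and water-filling steps. Any terminating procedure built from these operations, arithmetic, and comparisons therefore has $d$-solvable output on rational input, however long it runs.

A water-filling formula is usually allowed to contain a level that is tuned afterward to meet the power constraint. Part 2) below excludes such formulas as well.

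*Theorem 4:* There is an absolute constant $c>0$ such that, for every sufficiently large $M$, the following hold.

1) For some rational two-user channel with $M$ transmit antennas, $N\le M$, and rational $P$, the number $e^{\mathcal C}$ is not $2^{cM}$-solvable. Every optimal pair of uplink or downlink covariances has an entry that is not $2^{cM}$-solvable.

2) For some rational two-user channel with $M$ transmit antennas and $N\le M$, the same statement about covariances holds for the power at water level 1.

*Proof:* Let $d=2^k$ with $k\ge3$, and let $\xi$ be the positive root of $x^d-x-1$. This polynomial has the symmetric group $\mathfrak S_d$ as its Galois group over $\mathbb Q$ [16]. By the standard device of repeated squaring,

$$\xi=\max\{x_0:\ x_j\ge x_{j-1}^2\ (j=1,\dots,k),\ \ x_k\le1+x_0\}.$$

At the optimum all $x_j$ lie in $[1,3]$. Using the blocks

$$\frac14\begin{bmatrix}1&x_{j-1}\\x_{j-1}&x_j\end{bmatrix}$$

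and one slack variable, we obtain an instance of (6) whose size is linear in $k$ and whose value is $\xi/4$. Form the channel (11) with $\gamma=1/z$, where $z$ is a large real number.

We treat the two parts together. In part 1), let $\tilde P=P$. In part 2), let $\tilde P$ be the power at water level 1. Let $\tilde{\mathcal C}$ be the sum capacity at power $\tilde P$. An optimal pair has $g(Q)=\tilde{\mathcal C}-\tilde P+P$, and this is at least the right side of (15) in both cases. Hence (15) and (17) give

$$\frac{\tilde{\mathcal C}-\alpha-(\tilde P-P)}{\beta}\to\frac\xi4\quad(z\to\infty),\qquad \tilde P-P=O(\delta^{11}).$$

In particular, $u=e^{\tilde{\mathcal C}-\alpha}$ equals $1+O(\delta^{11})$. Since $\delta^{33}/\beta\to0$, we may replace $\log u$ by its quadratic Taylor polynomial:

$$w(z):=\frac{(u-1)-\frac12(u-1)^2-(\tilde P-P)}{\beta}\ \to\ \frac\xi4.$$

The optimality conditions for (1) and (5) can be written as polynomial equations and inequalities with rational coefficients. By the Tarski–Seidenberg theorem, $w$ is a semialgebraic function defined over $\mathbb Q$. There is therefore an irreducible $p\in\mathbb Q[z,x]$ with $p(z,w(z))=0$ for all large $z$. Moreover, $w$ has a Puiseux expansion in $1/z$ that begins with the constant term $\xi/4$.

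Let $\mathcal G$ be the Galois group of $p$ over $\mathbb Q(z)$, and realize the splitting field inside the field of Puiseux series in $1/z$. The order of vanishing at $z=\infty$ is a valuation on the splitting field. Its residue field is Galois over $\mathbb Q$, with a group that is a quotient of a subgroup of $\mathcal G$ [18, Ch. I, §7]. This residue field contains $\xi$. Consequently $\mathfrak S_d$, and hence the simple alternating group $\mathfrak A_d$, is a subquotient of $\mathcal G$.

By Hilbert's irreducibility theorem, there are arbitrarily large integers $z$ for which $p(z,\cdot)$ is irreducible over $\mathbb Q$ with Galois group $\mathcal G$ [19, Ch. 3]. Fix such a $z$. The channel is then rational.

We claim that $w(z)$ is not $d$-solvable. A $d$-solvable number lies in a finite Galois extension of $\mathbb Q$ whose group has a subnormal series in which each factor is abelian or a subgroup of $\mathfrak S_{d-1}$. A simple subquotient of such a group is a subquotient of one of the factors. This is impossible for $\mathfrak A_d$, which is nonabelian and has order greater than $(d-1)!$. The claim follows.

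Thus $e^{\tilde{\mathcal C}}$ and $\tilde P$ are not both $d$-solvable. In part 1) the power is rational, so $e^{\mathcal C}$ is not $d$-solvable. In both parts, optimal covariances use the full power. By (1) and (4), $e^{\tilde{\mathcal C}}$ and $\tilde P$ are then rational functions of their entries, so these entries cannot all be $d$-solvable.

The number of transmit antennas used is at most a constant times $k$. Given a large $M$, we choose $k$ proportional to $M$ and add unused transmit antennas. □

## VIII. Conclusion

We have shown that the sum power problem for two multiple-antenna users contains every feasible bounded semidefinite program, with linear growth in size and a polynomial loss in accuracy. The step from one user to two thus leads from a single SVD to a P-complete problem that has no general solution by finitely many matrix decompositions of subexponential size. With three users, the difficulty persists at arbitrarily high power. These results explain why iterative methods such as those of [12] are needed in general. The hard channels have nearly identical users with many receive antennas, so the results are consistent with the fast convergence observed on randomly drawn channels.

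## Appendix I
## Proof of Lemma 1

We first rewrite (6) using only equations of the form $u^TGu=\text{const}$, where $G\succeq0$ is a real $q\times q$ matrix. The first $q$ equations are $e_a^TGe_a=1$, where the $e_a$ are the coordinate vectors. Given these, we can *fix* an off-diagonal entry $G_{ab}$ to a value $t$ by requiring $(e_a+e_b)^TG(e_a+e_b)=2+2t$.

For each diagonal block of $X$, reserve two index sets of the order of that block, and fix the two corresponding principal submatrices of $G$ to be identities. Let $Y$ be the submatrix joining the two sets, and define the block of $X$ to be $(2I+Y+Y^T)/4$. The $k$th equation of (6) becomes

$$\sum_{j=1}^sa_jy_j=2b_k-\mathrm{Tr}(A_k),$$

where the $a_j$ are the nonzero entries of $A_k$ and the $y_j$ are the corresponding entries of the matrices $Y$.

For this equation, reserve $s+1$ new pairs of indices, and call their off-diagonal entries $w_0,\dots,w_s$. Fix $w_0=0$ and $w_s=2b_k-\mathrm{Tr}(A_k)$. We impose $w_j=w_{j-1}+a_jy_j$ as follows. The three entries involved occupy six distinct indices, say $y_j=G_{12}$, $w_{j-1}=G_{34}$, and $w_j=G_{56}$. Fix to zero the twelve entries that join two different pairs among these three, and require

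$$u^TGu=5+a_j^2,\qquad u=e_1+a_je_2+e_3+e_4+e_5-e_6.$$

Given the fixed entries, the left side equals $5+a_j^2+2(a_jy_j+w_{j-1}-w_j)$, as desired.

List all the equations as $u_k^TGu_k=c_k$ for $k=1,\dots,n$, with $u_k=e_k$ for $k\le q$. Then $n\le c\ell$, and the system has two properties.

First, every feasible $X$ arises from an exact solution $G\succeq0$. Take $Y=2X-I$ on each block, let the $w_j$ be the partial sums, and set all other off-diagonal entries to zero. Since $\|Y\|\le1$ and $|w_j|\le1$, the matrix $G$ is a direct sum of positive semidefinite matrices.

Second, if $G\succeq0$ satisfies all the equations to within $\eta$, then the associated $X$ is $O(\eta)$-feasible. Indeed, all fixed entries and all partial-sum relations are correct to within $O(\eta)$, and so are the equations of (6). Testing $G\succeq0$ on vectors $(x,\pm x)$ supported on the two index sets of a block gives $\|Y+Y^T\|\le2+O(\eta)$, which yields the matrix bounds.

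Now let $S$ be Hermitian of order $n$. Let $G$ be the entrywise real part of its leading $q\times q$ submatrix, and let $\mathcal X(S)$ be the associated $X$. Put $r_k=e_k-(u_k,0)\in\mathbb R^n$ and $\kappa=\sum_kc_k^2-\gamma\,\mathrm{Tr}(A_0)/2$. Define

$$\psi(S)=\kappa+\gamma\,\mathrm{Tr}(A_0\mathcal X(S))-\sum_k(S_{kk}-c_k)^2-\sum_kr_k^TSr_k.\tag{21}$$

This expression vanishes at $S=0$, and so has the form (7) for a real symmetric $C=O(1)$.

For a), take the matrix $G$ built from an optimal $X$, and set $S^\circ_{kl}=u_k^TGu_l$. Then $S^\circ\succeq0$, $S^\circ_{kk}=c_k$, and $S^\circ r_k=0$ for all $k$.

The first inequality in b) is immediate from (21). Let $h\ge0$ be given by $h^2=\sum_k(S_{kk}-c_k)^2$. For $S\succeq0$, the entries of $G$, and hence those of $\mathcal X(S)$, are at most $1+h$ in absolute value. Thus

$$\psi(S)\le\kappa+\gamma(1+h)-h^2\le\kappa+2\gamma.$$

Under the hypothesis of c), equation (21) gives $h^2+\sum_kr_k^TSr_k\le\gamma(3+h)$. Therefore $h\le3\sqrt\gamma$ and $r_k^TSr_k\le6\gamma$. The triangle inequality for the seminorm defined by $S$ gives

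$$\Big|\sqrt{S_{kk}}-\sqrt{u_k^TGu_k}\Big|\le\sqrt{6\gamma}.$$

Hence $u_k^TGu_k=c_k+O(\sqrt\gamma)$ for all $k$. Since $G\succeq0$, the second property above proves c). □

## Appendix II
## Proof of Lemma 3

By (18), $VV^\dagger=T+O(\delta^2)$, where

$$T=\begin{bmatrix}2I+\delta D_0&I&U^\dagger\\I&2I&I\\U&I&2I\end{bmatrix}.$$

For a splitting $\Pi$, define $X_i$, $S\succeq0$, and $h\ge0$ by

$$X_i=V\Pi_iV^\dagger,\qquad S=\delta^{-1}\sum_iF_i^\dagger X_iF_i,\qquad h^2=\sum_i\mathrm{Tr}(E_i^\dagger X_iE_i).$$

Then $\sum_iX_i=T+O(\delta^2)$ and $\omega(\Pi)=\mathrm{Tr}(CS)-\delta^{-3}h^2$.

We first prove the upper bound. Since $X_i\succeq0$ and $X_i=O(1)$, we have $X_iE_i=O(h)$. Denote blocks by superscripts. Up to errors $O(h+\delta^2)$, comparison with $T$ gives

$$X_1^{12}=X_2^{23}=I,\qquad X_3^{31}=U,$$

$$X_1^{11}+X_3^{11}=2I+\delta D_0,\qquad X_1^{22}+X_2^{22}=X_2^{33}+X_3^{33}=2I.$$

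Substituting into the definition of $S$, we find

$$\delta S=\delta D_0+U^\dagger X_3^{33}U-X_3^{33}+O(h+\delta^2).$$

Conjugation by $U$ preserves diagonal entries, so $S_{kk}=c_k+O(h/\delta+\delta)$. It follows that

$$\begin{aligned}
\omega(\Pi)&\le\psi(S)+\sum_kc_k^2+O(h/\delta+h^2/\delta^2+\delta)-\delta^{-3}h^2\\
&\le\psi(S)+\sum_kc_k^2+O(\delta).
\end{aligned}$$

Finally, $\psi(S)\le\kappa+\gamma v_\eta$ with $\eta=O(\sqrt\gamma)$. This follows from Lemma 1 if $\psi(S)\ge\kappa-2\gamma$, and from $v_\eta\ge-1$ otherwise.

For the lower bound, note that distinct diagonal entries of $U$ are at least $n^{-2}$ apart. We can therefore solve $U^\dagger YU-Y=S^\circ-D_0$ entry by entry, with $Y=O(1)$ Hermitian. Let

$$\begin{aligned}
\tilde X_1&=V_1V_1^\dagger+\delta\,\mathrm{diag}(Y,-Y,0),\\
\tilde X_2&=V_2V_2^\dagger+\delta\,\mathrm{diag}(0,Y,-Y),\\
\tilde X_3&=V_3V_3^\dagger+\delta\,\mathrm{diag}(D_0-Y,0,Y).
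\end{aligned}$$

These matrices sum to $T$, and satisfy $\tilde X_iE_i=0$ and $\sum_iF_i^\dagger\tilde X_iF_i=\delta S^\circ$.

The nonzero part of $\tilde X_1$ or $\tilde X_2$ is

$$\begin{bmatrix}I+\delta Y&I\\I&I-\delta Y\end{bmatrix}.$$

Its eigenvalues are $1\pm\sqrt{1+\delta^2y^2}$, where $y$ ranges over the eigenvalues of $Y$. The nonzero part of $\tilde X_3$ is unitarily equivalent to the same matrix with $Y$ replaced by $-U^\dagger YU$, plus $\mathrm{diag}(\delta S^\circ,0)$. Thus the matrices

$$X_i'=\tilde X_i+\delta^2\|Y\|^2(I-E_iE_i^\dagger)$$

are positive semidefinite, and they still satisfy $X_i'E_i=0$.

Let $\Pi_i'=V^{-1}X_i'(V^\dagger)^{-1}$ and $Z=\sum_i\Pi_i'=I+O(\delta^2)$. Then $\Pi_i=Z^{-1/2}\Pi_i'Z^{-1/2}$ defines a splitting. For this splitting, $X_i=\Phi X_i'\Phi^\dagger$ with $\Phi=VZ^{-1/2}V^{-1}=I+O(\delta^2)$. Hence $S=S^\circ+O(\delta)$ and

$$E_i^\dagger X_iE_i=E_i^\dagger(\Phi-I)X_i'(\Phi-I)^\dagger E_i=O(\delta^4).$$

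We conclude that $\omega(\Pi)=\mathrm{Tr}(CS^\circ)+O(\delta)=\kappa'+\gamma v+O(\delta)$. □
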